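# EXACT OPTIMALITY OF UNIFORM SELF-REPRESENTATION BELOW THE NYQUIST RATE AND ITS APPLICATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The self-rank of a dataset is the number of its own samples needed to match its best rank-$K$ approximation. It was modelled on a variational form of Shannon's problem: choose sampling times of a given rate to minimize the mean squared reconstruction error. Shannon's theorem covers the case of zero error. We solve the problem in a range where aliasing is unavoidable. For shift-invariant data with a sufficiently steep spectrum, equispaced samples are exactly optimal among all sampling sets. This includes the Gaussian kernel at every sufficiently high rate, and all sufficiently smooth Matérn kernels. The self-rank is then determined by a closed formula. For a large class of rapidly decaying spectra, the best possible approximation ratio tends to $\pi/2$. The proof relaxes subset selection to a linear program over leverage scores and constructs a tight dual solution.

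## INTRODUCTION

Low-rank approximation represents data by spectral components. The column subset selection problem (CSSP) requires actual samples instead. The self-rank paper (Anonymous, n.d.) measures the cost of this restriction. It derives its objective from a continuous problem, its equation (5), in which both the sampling times and the reconstruction rule are free.

We study that problem for a stationary signal with known spectral density $f$. Equivalently, the dataset consists of all translates
$$\mathbf a_t=\sqrt{f(\xi)}\,e^{2\pi \mathrm i\xi t}\in L^2(\mathbb R).$$
Throughout, $f$ is integrable, even and nonincreasing in $|\xi|$. The least error at rate $r$ is
$$\mathcal E_f(r)=\liminf_{T\to\infty}\ \inf_{S\subset\mathbb R,\ |S|\le rT}\ \frac1T\int_0^T\operatorname{dist}\big(\mathbf a_t,\operatorname{span}\{\mathbf a_s:s\in S\}\big)^2\,dt. \tag{1}$$
This is also the least average variance of a Gaussian process after noiseless observations, and the least Nyström trace error per unit length. Our contributions are:

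- For log-concave spectra, we bound explicitly what irregular sampling can gain. The gain is zero for a class of bandlimited data sampled below the Nyquist rate (Theorem 1).
- For steep spectra with no band limit, we prove that uniform sampling solves (1) exactly. On a long circle it is the unique solution up to rotation (Theorem 2).
- We determine the self-rank of these datasets and the limiting approximation ratio (Corollary 3).

## RELATED WORK AND MOTIVATION

CSSP is NP-complete (Shitov, 2017), so most of its theory compares a selected subset with the SVD. Volume sampling has approximation ratio (AR) at most $K+1$ in squared error (Deshpande et al., 2006). Guruswami & Sinop (2012) treat oversampling, and Dereziński et al. (2020) give bounds that depend on spectral decay. These results do not identify an optimal subset.

The error of uniform sampling is classical (Petersen & Middleton, 1962). Kipnis et al. (2018) characterize optimal samplers when the signal may be filtered first. A filter can remove aliasing, but a self-representation cannot use one. Mohammadi & Marvasti (2018) optimize noisy samples of flat spectra and find that irregular sampling wins at low rates. Su & Cambanis (1993) find asymptotically optimal designs for processes without a mean-square derivative. Ritter (1996) treats smoother processes, but for estimating an integral.

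**Table 1:** Optimality results for sampling sets.

| Work | Data | Criterion | Conclusion |
|---|---|---|---|
| Dereziński et al. | arbitrary | squared error | bounds on AR |
| Kipnis et al. | stationary | squared error, prefilter allowed | exact |
| Mohammadi & Marvasti | flat spectrum, noise | squared error | exact at low and high rates |
| Su & Cambanis | nondifferentiable | squared error | asymptotic |
| Ritter | finite smoothness | integration error | asymptotic |
| This paper | steep spectra, including Gaussian | squared error | exact |

Two questions remain for smooth data. *Can irregular samples reduce aliasing? What is the exact price of using samples in place of spectral components?* To our knowledge, the optimizer of (1) was not known for the Gaussian kernel at any rate. The objective involves an inverse Gram matrix, so the theory of pair energies (Cohn & Kumar, 2007) does not apply.

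Several of our tools are borrowed. The inequality $\operatorname{tr}X^{-1}\ge\sum_i1/X_{ii}$ is also the starting point of Mohammadi & Marvasti. We use the Christoffel–Darboux identity (Simon, 2005), the large sieve (Montgomery & Vaughan, 1974), and off-diagonal decay of inverses in the spirit of Jaffard (1990). Charging defects to excess energy is familiar from crystallization (Theil, 2006).

## SELF-RANK OF SHIFT-INVARIANT DATA

Keeping $r$ spectral components per unit length gives error $\tau_f(r)$, and sampling uniformly at rate $r$ gives error $\Delta_f(r)$, where
$$\tau_f(r)=\int_{|\xi|>r/2}f,\qquad \Delta_f(r)=\int_{\mathbb R}f(\xi)\Big(1-\frac{f(\xi)}{\sum_kf(\xi+kr)}\Big)d\xi .$$
Thus $\tau_f\le\mathcal E_f\le\Delta_f$. The optimal AR is $\mathcal E_f/\tau_f$. The self-rank per unit length, for target rank $K$ per unit length, is $\inf\{r:\mathcal E_f(r)\le\tau_f(K)\}$.

On the circle $\mathbb R/\mathbb Z$, take a summable even sequence $f_j\ge0$ and put $\mathbf a_t=(\sqrt{f_j}\,e^{2\pi\mathrm ijt})_j$. Define
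$$E_f(S)=\int_0^1\operatorname{dist}\big(\mathbf a_t,\operatorname{span}\{\mathbf a_s:s\in S\}\big)^2dt .$$
The set $U_n$ of $n$ equispaced points has
$$E_f(U_n)=\sum_jf_j\Big(1-\frac{f_j}{\sum_kf_{j+kn}}\Big). \tag{2}$$

## OPTIMAL RULE FOR SAMPLING

The first theorem depends on the width $d$ over which the spectrum falls tenfold just before half the sampling rate.

**Theorem 1.** *Let $f$ be even and log-concave.*

*(a) On the circle, put $h=\lceil n/2\rceil$. Suppose integers $1\le d<h\le W$ satisfy*
$$f_W>0,\qquad f_{h-1-d}\ge10f_{h-1},\qquad W+4d+8f_{W-1}/f_W\le n.$$
*Then every set $S$ of $n$ points satisfies $E_f(S)\ge E_f(U_n)-\sum_{|j|>W}f_j$.*

*(b) On the line, suppose $0<d<r/8$ and $f(r/2-d)>10f(r/2)$. Then*
$$0\le\Delta_f(r)-\mathcal E_f(r)\le\int_{|\xi|>r-4d}f .$$

**Remark 1.** When the tail vanishes, uniform sampling is exactly optimal. For small $d$ this allows rates close to half the Nyquist rate. It also solves finite instances of CSSP. Let $\mathbf A$ consist of the $M>2W$ cyclic shifts of a real vector whose power spectrum $f$ satisfies (a) and vanishes for $|j|>W$. Its CSSP cost is $ME_f(S)$. If $n$ divides $M$, taking every $(M/n)$-th column is optimal among all $\binom Mn$ subsets.

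**Remark 2.** Some roll-off is necessary. Let $n=2W-1\ge3$, with $f_j=1$ for $|j|<W$, $f_{\pm W}=1-\epsilon$, and $f_j=0$ otherwise. Then $E_f(U_n)=2-\epsilon+O(\epsilon^2)$. Deleting a point from $U_{n+1}$ gives the smaller error $2-\epsilon-\epsilon/(2n+1)+O(\epsilon^2)$.

The main theorem removes the tail term.

**Definition 1.** A positive density $f$ is *$(A,\beta)$-steep at rate $r$* if $L(\xi)=f(r/2)/f(r\xi)$ is convex and $C^2$, and
$$\frac{\xi L'}L\ge\beta\ \text{ on }[\tfrac14,\infty),\qquad \frac{L'}L\le A\beta\ \text{ on }[\tfrac14,1],\qquad |L'|+L''\le\beta^A(1+|\xi|)^A(1+L)\ \text{ on }\mathbb R.$$

**Theorem 2.** *For every $A\ge1$ there are constants $\beta_0$ and $C_0$ with the following properties.*

*(a) Let $f$ be $(A,\beta)$-steep at rate $r$, with $\beta\ge\beta_0$. For every $n\ge\beta^{C_0}$ and $f_j=f(rj/n)$, the minimizers of $E_f$ among sets of $n$ points are exactly the rotations of $U_n$.*

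*(b) Suppose that at every rate $r'\ge r$ the density $f$ is $(A,\beta)$-steep for some $\beta\ge\beta_0$. Then*
$$\mathcal E_f(r)=\Delta_f(r).$$

The competing sets may have arbitrary clusters and gaps. The proofs are in the supplementary material.

## APPLICATIONS

### GAUSSIAN AND MATÉRN KERNELS

For the Gaussian kernel $e^{-t^2/2\sigma^2}$, take $\beta=\pi^2\sigma^2r^2/4$. For the Matérn density $(\alpha^2+\xi^2)^{-\nu-1/2}$, take $\beta=(2\nu+1)/(1+16\alpha^2/r^2)$. In both cases, differentiation gives, for $\xi\ge1/4$,
$$\xi L'/L\ge\beta,\qquad L'/L\le16\beta\xi,\qquad L''/L\le16\beta+(16\beta\xi)^2 .$$
For large $\beta$, both $L'$ and $L''$ increase on $[0,1/4]$. Hence both densities are $(16,\beta)$-steep.

Uniform sampling is therefore exactly optimal for the Gaussian kernel once $\sigma r$ exceeds an absolute constant. The same holds for the Matérn kernel once $r\ge4\alpha$ and $\nu$ exceeds an absolute constant. For $K$ in this range of rates, the self-rank is the least $r$ with $\Delta_f(r)\le\tau_f(K)$.

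We do not compute $\beta_0$, but Theorem 1 gives explicit bounds at moderate rates. For the Gaussian kernel at $\sigma r=4/\pi$, take $d=0.63/(2\pi\sigma)$. No sampling set then improves on the uniform error by more than $0.1\%$.

### THE LIMITING APPROXIMATION RATIO

**Corollary 3.** *Let $f=e^{-\Lambda}$, where $\Lambda$ is finite, even and convex. Suppose $\Lambda$ is $C^2$ for large $\xi$ and $\Lambda''/\Lambda'^2\to0$. Then*
$$\lim_{r\to\infty}\frac{\mathcal E_f(r)}{\tau_f(r)}=\frac\pi2 .$$
*As $K\to\infty$, the self-rank is $K+\big(2\log\frac\pi2+o(1)\big)/\Lambda'(K/2)$.*

This covers the Gaussian, Cauchy and hyperbolic secant kernels.

## CONCLUSION

For steep spectra, the continuous problem behind self-rank has an exact solution: irregular sampling cannot reduce aliasing. For the spectra of Corollary 3, using actual samples asymptotically costs a factor $\pi/2$ in squared error. Our results do not settle exact optimality for Gaussian kernels at low rates, for Matérn kernels of small order, or in higher dimensions.

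# Supplementary Material

## RELATION BETWEEN THE LINE AND THE CIRCLE

On the circle, let $V=(e^{2\pi\mathrm ijt_i})_{i,j}$ be the sampling matrix of $S=\{t_i\}$. Identify sequences with diagonal operators and set
$$R_f(S)=f-fV^*(VfV^*)^\dagger Vf .$$
Its quadratic form at $b$ is $\min_c\sum_jf_j|b_j-(V^*c)_j|^2$. We use two standard Schur complement facts and one consequence of (2).

- **(R1)** $E_f(S)=\operatorname{tr}R_f(S)$. The operator $R_f(S)$ increases with $f$. Adding a node subtracts a positive semidefinite operator of rank at most one.
- **(R2)** Consider the form $\sum_j|p_j|^2/f_j$ on Fourier series that vanish on $S$ and have spectrum in $\operatorname{supp}f$. The operator $R_f(S)$ is its inverse, extended by zero on the orthogonal complement.
- **(R3)** $0\le\partial E_f(U_n)/\partial f_j\le2$.

On the line, substituting $\xi=(j+\theta)/T$ gives
$$\Big\|\mathbf a_t-\sum_ic_i\mathbf a_{t_i}\Big\|^2=\int_{-1/2}^{1/2}\sum_j\frac1Tf\Big(\frac{j+\theta}T\Big)\Big|e^{2\pi\mathrm ijt/T}-\sum_ic_ie^{2\pi\mathrm i\theta(t_i-t)/T}e^{2\pi\mathrm ijt_i/T}\Big|^2d\theta .$$
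Reduce the nodes modulo $T$, and add nodes if necessary. It follows that
$$\mathcal E_f(r)\ge\liminf_{T\to\infty}\ \inf_{|S|=\lfloor rT\rfloor}E_{f^T}(S),\qquad f^T_j=\frac1Tf\Big(\frac{|j|+1/2}T\Big). \tag{3}$$

## THE LEVERAGE ARRAY

Fix $n$ distinct nodes and let $\omega(z)=\prod_i(z-e^{2\pi\mathrm it_i})$. Let $\mathcal V_m$ be the space of multiples of $\omega$ of degree at most $m$, with the $\ell^2$ norm on coefficients. Define
$$H(u,v)=\max\{|p_u|^2:p\in\mathcal V_{u+v},\ \|p\|\le1\},$$
with $H=0$ if an index is negative. We call $m=u+v$ the *level* of $(u,v)$.

The entries on level $m$ form the diagonal of the projection onto $\mathcal V_m$. Their sum is $(m+1-n)_+$, whatever the nodes. For $U_n$ and levels below $2n$, the array is
$$H^U=\tfrac12\mathbf 1_{u\ge n}+\tfrac12\mathbf 1_{v\ge n}.$$

Fix integers $n/2\le W\le P<n$. The levels $n\le m\le2W$ split into three disjoint regions: the rows $u>P$, the columns $v>P$, and the *square* $u,v\le P$. The square has $N_m=2P+1-m$ entries on level $m$. Let $\bar H_m$ be their mean, and put $\bar H_{n-1}=0$. For $n\le k\le2W$ and $P<u\le k$, put
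$$\gamma(u,k)=H(u,k-u)-H(u,k-u-1)+H(k-u,u)-H(k-u-1,u).$$

**Lemma 4.** *(i) $H$ is nondecreasing in each variable, so $\gamma\ge0$. The sequence $\bar H_m$ is also nondecreasing.*

*(ii) Let $b$ be a symmetric array supported on levels $n,\dots,2W$. Define*
$$\lambda_k=\sum_vb(k,v),\qquad \tilde b(u,v)=b(u,v)-\lambda_{u+v}+\lambda_{u+v+1},\qquad s(u,k)=\sum_{m\ge k}\big[b(k,m-k)-b(u,m-u)\big].$$
*Then*
$$\sum b\,(H-H^U)=\sum_{\rm square}\tilde bH-\sum_{u,k}s(u,k)\gamma(u,k). \tag{4}$$

*Proof.* (i) The maps $p\mapsto p$ and $p\mapsto zp$ embed $\mathcal V_m$ isometrically in $\mathcal V_{m+1}$. This gives monotonicity of $H$. If one level of the square has entries $x_1,\dots,x_N$, the $i$-th entry of the next is at least
$$\max(x_i,x_{i+1})\ge\tfrac{N-i}Nx_i+\tfrac iNx_{i+1}.$$
Summing over $i<N$ shows that the mean does not decrease.

(ii) Since $H$ and $H^U$ have equal level sums, we may replace $b$ by $\tilde b$. The sum of $\tilde b$ along row $u$, from level $k$ onward, is $-s(u,k)$. Summation by parts along rows and columns shows that $\sum\tilde bH$ is the right side of (4). That expression is zero for $H^U$, which vanishes on the square and has increments only at $k=u$. ∎

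**Lemma 5.** *Let $f$ be supported on $|j|\le W$, with $L_j=1/f_j$ finite, even and convex there. For $n/2\le j\le W$ put*
$$y_j=\frac2{L_j+L_{n-j}},\qquad w_j=y_j^2-y_{j+1}^2,$$
*where $y_j=0$ for $j>W$. Take $b(u,v)=w_jL_{u-j}$ on level $2j$, and $b=0$ on odd levels. Then*
$$\lambda_k=\sum_{j\ge k/2}w_jL_{k-j},\qquad s(u,k)=\sum_{j\ge k/2}w_j(L_{k-j}-L_{u-j})\ge0 .$$
*Put $s_k=N_k(\lambda_k-y_j^2L_{P-j})-\sum_{m>k}\lambda_m$, where $j=\lceil k/2\rceil$. Then*
$$E_f(S)-E_f(U_n)\ge\sum_{k=n}^{2W}s_k(\bar H_k-\bar H_{k-1})+\sum_{u,k}s(u,k)\gamma(u,k). \tag{5}$$

*Proof.* Convexity gives $w_j\ge0$. Since $0\le u-j\le k-j$, we get $s(u,k)\ge0$.

Choose orthonormal $e_n,\dots,e_{2W}$ such that $e_n,\dots,e_{2j}$ span $z^{-j}\mathcal V_{2j}$ for each $j$. By (R2), the inequality $\operatorname{tr}X^{-1}\ge\sum1/X_{ii}$, and $1/x\ge2y-y^2x$,
$$E_f(S)\ge\sum_m\big(2y_{\lceil m/2\rceil}-y_{\lceil m/2\rceil}^2\langle e_m,Le_m\rangle\big)=2\sum_my_{\lceil m/2\rceil}-\sum bH .$$
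Equality holds for $U_n$, because the functions $(z^{\pm j}-z^{\pm(j-n)})/\sqrt2$ diagonalize the form with eigenvalues $1/y_j$.

Now apply (4). On the square, $b\le\bar b_m$, where $\bar b_{2j}=w_jL_{P-j}$ and $\bar b_{2j+1}=0$. Moreover,
$$\sum_{m\ge k}N_m(\bar b_m-\lambda_m+\lambda_{m+1})\le-s_k .$$
Summation by parts against the nondecreasing sequence $\bar H_m$ proves (5). ∎

## PROOFS OF THE THEOREMS

### Proof of Theorem 1

**(a)** First suppose $f$ vanishes for $|j|>W$. Take $P=n-d-1$ and $Q=f_{W-1}/f_W$. By (5), it suffices to prove $s_k\ge0$.

Fix $k$ and put $j=\lceil k/2\rceil$ and $q=e^\kappa=L_j/L_{j-1}$. Log-convexity gives $q\le Q$ and $\kappa\ge(\log10)/d$. For $0\le i\le W-j$ it also gives
$$L_{j+i}\ge q^iL_j,\qquad \frac{L_{n-j-i}}{L_{n-j}}\ge\frac{L_{j-i}}{L_j}\ge q^{-i}.$$
Using $L_{n-j}\le L_j$ and $L_{j-i}\le L_{j+i}$, we deduce
$$y_{j+i}\le y_j\operatorname{sech}(\kappa i),\qquad y_{j+i}(L_{j+i}+L_{j-i})\le2y_jL_j .$$
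Consequently,
$$\lambda_k\ge L_{j-1}\sum_{i\ge0}w_{j+i}q^{-i}=L_{j-1}\sum_{i\ge1}(y_j^2-y_{j+i}^2)(q^{1-i}-q^{-i})\ge y_j^2L_{j-1}\int_0^\infty e^{-t}\tanh^2t\,dt .$$
The integral equals $2-\pi/2$. Also,
$$\sum_{m>k}\lambda_m\le\sum_{m\ge2j}\lambda_m=y_j^2L_j+\sum_{i=1}^{W-j}y_{j+i}^2(L_{j+i}+L_{j-i})\le y_j^2L_j\Big(1+\frac\pi\kappa\Big).$$
Finally, $0\le P-j\le h-1-d$, so $L_{P-j}\le L_{j-1}/10$. Therefore
$$s_k\ge y_j^2L_{j-1}\big[0.329N_k-q(1+\pi/\kappa)\big].$$
Since $q/\kappa\le q+1/\kappa$, the subtracted term is at most $4.15Q+1.37d$. The hypothesis gives $N_k\ge6d+15Q$. Hence $s_k>0$.

For general $f$, let $f^0$ be its restriction to $|j|\le W$. By (R1), the largest $2W+1-n$ eigenvalues of $R_f(S)$ sum to at least $E_{f^0}(S)$. Since $f-R_f(S)$ has rank at most $n$, interlacing shows that the remaining eigenvalues sum to at least $\sum_{|j|>W}f_j$. By (R3),
$$E_{f^0}(U_n)\ge E_f(U_n)-2\sum_{|j|>W}f_j.$$
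Together with the bandlimited case, these inequalities prove (a).

**(b)** If $f$ vanishes beyond $r/2$, both errors are zero. Otherwise choose $w\in(r/2,r-4d)$ in the interior of the support. For large $T$, part (a) applies to $f^T$ with $n=\lfloor rT\rfloor$, $W=\lfloor wT\rfloor$ and width $\lceil dT\rceil$. The sums (2) converge to $\Delta_f(r)$, so (3) gives
$$\mathcal E_f(r)\ge\Delta_f(r)-\int_{|\xi|>w}f.$$
Let $w$ increase to its supremum. ∎

### Proof of Theorem 2

We first treat a smooth truncation of $f$. Steps 1–5 show that its excess error controls the irregularity of $S$. Step 6 shows that the discarded tail can offset only an exponentially small fraction of that excess.

Normalize $r=1$ and $f(1/2)=1$, and put $\ell=\lfloor n/\beta\rfloor$. Constants $c,C$ depend only on $A$. We write $X\lesssim Y$ for $X\le\beta^CY$. We take $\beta$ large and $n\ge\beta^{C_0}$.

**Step 1: the truncated problem.** Let $W=\lfloor0.7n\rfloor$ and $P=\lfloor0.9n\rfloor$. Put $f^0=f\chi$, where
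$$\chi(\xi)=(1-x_+^3)_+^3,\qquad x=1+10\Big(|\xi|-\frac{W+1}n\Big).$$
The cutoff $\chi$ is $C^2$, log-concave, and equal to one on $[-0.6,0.6]$. Define
$$\mathcal D=E_{f^0}(S)-E_{f^0}(U_n).$$

The sequence $L_j=1/f^0(j/n)$ is convex, being a product of positive even convex functions. Its logarithmic increments $\kappa_j=\log(L_j/L_{j-1})$ satisfy
$$\beta/n\le\kappa_i\le A\kappa_j,\qquad \kappa_j\le3\qquad(n/3\le i\le j\le W).$$
Also $f_j^0\le y_j\le2f_j^0$. For $j=\lceil k/2\rceil$ and $i_0=\lceil2A/\kappa_j\rceil$, it follows that $y_{j+i_0}\le y_j/2$ and $L_{j-i_0}\ge cL_j$. The first $i_0$ terms of $\lambda_k$ thus give $\lambda_k\ge cf_j^0$.

On the other hand, $\lambda_m\le4f^0_{\lceil m/2\rceil}$, so $\sum_{m>k}\lambda_m\le Cnf_j^0/\beta$. We also have $L_{P-j}\le e^{-\beta/10}L_j$ and $N_k\ge0.3n$. Hence $s_k\ge cnf_j^0>0$ for every $k$.

If $k\le n+2\ell$, then $f^0_j\ge c$. The same $i_0$ terms give
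$$s(u,k)\ge c\big(1-e^{-\beta(k-u)/n}\big)\ge c(k-u)/n.$$
By (5),
$$\mathcal D\ge cn\bar H_{n+2\ell}+c\sum_{k\le n+2\ell}\ \sum_{P<u\le k}\frac{k-u}n\gamma(u,k). \tag{6}$$
In particular $\mathcal D\ge0$. If $\mathcal D=0$, then $H(u,n-u)=0$ for $0<u<n$. In that case $\omega$ is a binomial, and $S$ is a rotation of $U_n$.

**Step 2: concentration near two frequencies.** Let $g_m=\sum_ug_{m,u}z^u$ be a unit vector in $\mathcal V_m\ominus z\mathcal V_{m-1}$. Then
$$|g_{m,u}|^2=H(u,m-u)-H(u-1,m-u).$$
With $\phi(x)=x(1-x)^2$, we claim that
$$\sum_{m=n}^{n+\ell}\sum_u\phi(u/n)|g_{m,u}|^2\le C\mathcal D. \tag{7}$$

Put $\theta_m=\min\{1,(n+2\ell-m)_+/\ell\}$. On levels $m\ge n$ define
$$b_0(u,v)=\theta_m\phi(u/n)-\theta_{m+1}\phi((u+1)/n),\qquad b(u,v)=b_0(u,v)+b_0(v,u).$$
Summation by parts and monotonicity of $H$ show that $\sum bH$ is at least the left side of (7). Since $\phi(0)=\phi(1)=0$, we have $\sum bH^U=0$.

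The array $b$ is bounded by $C/\ell$ and changes by at most $C/(\ell n)$ between neighbours on a level. Its associated quantities in Lemma 4 therefore satisfy $|\tilde b|\le C/\ell$ and $|s(u,k)|\le C(k-u)/n$. They vanish from level $n+2\ell$ onward. Now (4) and (6) prove (7).

**Step 3: local structure of the nodes.** Rescale the circle to length $n$, so that $z=e^{2\pi\mathrm ix/n}$ and $\|p\|^2=\frac1n\int_0^n|p|^2$. Let $\partial=(2\pi\mathrm i)^{-1}d/dx$. For $n\le m\le n+\ell$ put
$$\psi_m=(1-\partial)g_m,\qquad \vartheta_m=\partial g_m,\qquad \rho_m=\partial(1-\partial)g_m,\qquad e_m=z^{-m}g_m,$$
$$\mathcal K=\frac1\ell\sum_m|g_m|^2,\qquad B=\frac1\ell\sum_m|\rho_m|^2 .$$
The functions $z^{n+\ell}e_m$ form an orthonormal basis of $\mathcal V_{n+\ell}$. Hence
$$|p(x)|^2\le\ell\,\mathcal K(x)\|p\|^2\qquad(p\in\mathcal V_{n+\ell}). \tag{8}$$

By (7), $\int_0^nB\lesssim\mathcal D$. Again by (7), the $e_m$ have total energy $\lesssim\mathcal D$ outside the frequencies $[-n-\ell,-n+\ell]\cup[-2\ell,0]$. This set contains at most $5\ell$ integers. Bessel's inequality therefore gives
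$$\mathcal K\le10+\mathcal K_1,\qquad \mathcal K_1\ge0,\qquad \int_0^n\mathcal K_1\lesssim\mathcal D .$$

We also need the Christoffel–Darboux identity
$$\sum_{n\le k<m}|g_k|^2=(m-n)|g_m|^2+n\big(|\psi_m|^2-|\vartheta_m|^2\big). \tag{9}$$
To verify it, put $g_m^*=z^m\overline{g_m(1/\bar z)}$ and use
$$\mathcal V_m=\mathbb Cg_m\oplus z\mathcal V_{m-1}=\mathbb Cg_m^*\oplus\mathcal V_{m-1}.$$
The reproducing kernel of $\mathcal V_{m-1}$ thus has diagonal $(|g_m|^2-|g_m^*|^2)/(1-|z|^2)$. Letting $|z|\to1$ gives (9).

Write $\langle F\rangle_x=\int_{\mathbb R}F(y)(1+(y-x)^2)^{-1}dy$. Fix a small absolute constant $\eta$, to be chosen in Step 4. Classify the cells $[x,x+1]$, for $x\in\mathbb Z/n\mathbb Z$, as follows.

- A cell is *noisy* if $\langle\mathcal K_1\rangle_x>1$ or $\langle B\rangle_x>\beta^{-4}$.
- It is *faint* if $\int_x^{x+1}\mathcal K<\eta$.
- It is *good* if it is neither noisy nor faint.

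The number of noisy cells is $\lesssim\mathcal D$, and so is the integral of $\mathcal K$ over them.

*Claim.* Let $[x,x+1]$ be good, and put $\epsilon=\langle B\rangle_x^{1/2}\le\beta^{-2}$. Every gap of $S$ meeting $[x-1,x+2]$ has length $1+O(\epsilon)$. For every $R\ge1$, at most $CR$ nodes lie within distance $R$ of $x$.

The constants in the claim may depend on $\eta$. By averaging, there is an $m$ such that $\mu^2=\int_x^{x+1}|g_m|^2$ satisfies
$$1+\langle|g_m|^2\rangle_x+\epsilon^{-2}\langle|\rho_m|^2\rangle_x\le C\mu^2 .$$
If $\epsilon=0$, omit the last term, since every $\rho_m$ then vanishes.

A polynomial $F$ in $z$ of degree at most $2n$ is reproduced by convolution with a fixed function whose Fourier transform lies in $C_c^\infty$. Therefore
$$|F(x+\zeta)|^2\le Ce^{C|\zeta|}\langle|F|^2\rangle_x\qquad(\zeta\in\mathbb C). \tag{10}$$
In particular, $\mathcal K\le C$ on the cell. Jensen's formula, centred at a point of the cell where $|g_m|\ge\mu$, gives the bound $CR$.

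Apply (10) to $\rho_m$, and integrate $\partial\psi_m=\rho_m=(1-\partial)\vartheta_m$. This yields
$$g_m(x+\zeta)=\psi_m(x)+\vartheta_m(x)e^{2\pi\mathrm i\zeta}+O(\epsilon\mu)\qquad(|\zeta|\le10).$$
By (9), $\big||\psi_m(x)|^2-|\vartheta_m(x)|^2\big|\le C\mu^2/\beta$. Both moduli are thus comparable to $\mu$, and their ratio is $1+O(1/\beta)$. By Rouché's theorem, the zeros of $g_m$ near $x$ are simple. They correspond one to one, within $O(\epsilon)$, to the nearby points of a progression $\zeta_0+\mathbb Z$ with $\operatorname{Im}\zeta_0=O(1/\beta)$.

It remains to show that each zero $\zeta$ with $|\zeta-x|\le6$ is a node. If it is not, then
$$p=\frac{g_m}{n\,(z-e^{2\pi\mathrm i\zeta/n})}\in\mathcal V_{m-1}.$$
For $|y-x|\le n/2$, the value $|p(y)|$ is comparable to $|g_m(y)|/|y-\zeta|$. Using (10) near $\zeta$ and the bound on $\langle|g_m|^2\rangle_x$ elsewhere, we get $\|p\|^2\le C\mu^2/n$. But $|p|\ge c\mu$ somewhere in the cell. There (8) gives $\mathcal K\ge c\beta$, a contradiction. The claim follows.

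**Step 4: few cells are faint.** Let $Z$ be the union of the faint cells. We bound its length by a dimension count. The constants $C_1,C_2,C_3$ below do not depend on $\eta$.

Average over $m_0\in[n,n+\ell/2]$. For given $m$ and $u$, at most $u$ choices of $m_0$ satisfy $0\le m-m_0<u$. By (7), some $J=[m_0,n+\ell]\cap\mathbb Z$ therefore has
$$\sum_{m\in J}\ \sum_{m-m_0<u\le n/2}|g_{m,u}|^2\lesssim\mathcal D. \tag{11}$$
Let $\mathcal P=\operatorname{span}\{e_m:m\in J\}$ and $\mathcal Q=\operatorname{span}\{z^{-m}:m\in J\}$. Let $T:\mathcal P\to\mathcal Q$ be orthogonal projection. Let $T'$ project $\mathcal P$ onto the frequencies outside $(-J)\cup[-2\ell,0]$. Comparing coefficients, (7) and (11) give
$$\|T'\|_F^2+\sum_{m\in J}\|Te_m-z^{-m}\psi_m\|^2\lesssim\mathcal D. \tag{12}$$

Each $p\in\mathcal P$ vanishes at a node near every good cell. Poincaré's inequality, followed by splitting $p'$ into the three frequency ranges, gives
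$$\frac1n\int_{\rm good}|p|^2\le C_1\big(\|Tp\|^2+\|T'p\|^2+\beta^{-2}\|p\|^2\big).$$
Add the other cells and absorb the last term. We obtain
$$I_{\mathcal P}\preceq2C_1T^*T+Y,\qquad Y\succeq0,\qquad \operatorname{tr}Y\le2\eta\ell|Z|/n+\beta^C\mathcal D .$$
Since $\dim\mathcal P=\dim\mathcal Q$, the operators $T^*T$ and $TT^*$ are unitarily equivalent. Hence $I_{\mathcal Q}\preceq2C_1TT^*+Y'$, where $Y'\succeq0$ has the same trace as $Y$.

Take the trace of this inequality against multiplication by $\mathbf 1_Z$. On each cell, the interpolation inequality for a first derivative gives $\int|\psi_m|^2\le C_2\int(|g_m|^2+|\rho_m|^2)$. With (12), this yields
$$|J|\,|Z|/n\le C_3\eta\ell|Z|/n+\beta^C\mathcal D .$$
Since $|J|\ge\ell/2$, the choice $\eta=1/(4C_3)$ gives $|Z|\lesssim\mathcal D$.

**Step 5: repairing the set.** Suppose $\mathcal D\le n\beta^{-C_4}$, with $C_4$ sufficiently large. We construct an $n$-point set $\tilde S$ whose gaps $h_i$ satisfy
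$$|h_i-1|\le C\beta^{-2},\qquad |S\triangle\tilde S|+\sum_i(h_i-1)^2\lesssim\mathcal D. \tag{13}$$

Take the $\beta^2$-neighbourhood of all cells that are not good. Its length is $\lesssim\mathcal D$, hence less than $n$. Each component has length at least $2\beta^2$ and has good cells at its ends. By the claim, it contains at most $C$ times its length in nodes. Keep one node near each end, and replace the nodes between them by equispaced ones with gap $1+O(\beta^{-2})$.

The claim controls all other gaps, and $\sum_x\langle B\rangle_x\lesssim\mathcal D$. The new set thus satisfies (13) and has $n+k$ points, with $|k|\lesssim\mathcal D$. Finally, replace $\lceil\beta^2\rceil|k|$ consecutive gaps by $\lceil\beta^2\rceil|k|-k$ equal gaps. This restores the cardinality and preserves (13).

**Step 6: the tail.** Put $\Phi=E_f-E_{f^0}$ and $\delta=e^{-\beta/10}$. We show that every $n$-point set $\tilde S$ with gaps $h_i=1+O(\beta^{-2})$ satisfies
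$$\|R_f(\tilde S)-R_{f^0}(\tilde S)\|\lesssim\delta,\qquad |\Phi(\tilde S)-\Phi(U_n)|\lesssim\delta\sum_i(h_i-1)^2. \tag{14}$$

*Bounded symbols.* Put $a^0=f^0/(1+f^0)$ and $a^1=f/(1+f)$. For $0\le\tau\le1$ let $a=a^0+\tau(a^1-a^0)$. By (R2), $(I-R_a)^{-1}-I$ equals $R_{f^0}$ at $\tau=0$ and $R_f$ at $\tau=1$.

Steepness gives $f(\xi)\le|2\xi|^{-\beta}$ for $|\xi|\ge1/2$. Hence $a$, $\xi a$, $\xi^2a$ and their first two derivatives are $\lesssim(1+\xi^2)^{-1}$ in absolute value. Their $\tau$-derivatives are supported on $|\xi|\ge0.6$ and satisfy the same bounds with an extra factor $\delta$.

*Bounded inverses.* We use the inequality of Montgomery & Vaughan (1974). If points $x_i$ are $\alpha$-separated modulo one and $j$ runs over $N$ consecutive integers, then
$$\Big|\sum_j\Big|\sum_ic_ie^{2\pi\mathrm ijx_i}\Big|^2-N\|c\|^2\Big|\le\|c\|^2/\alpha .$$
Normalize $V$ by $n^{-1/2}$. The upper bound gives $\|V\xi^ka\|,\ \|V\xi^kaV^*\|\lesssim1$ for $k\le2$. Since $a\ge c$ on $|\xi|\le\frac12+\frac1\beta$, the lower bound gives $VaV^*\succeq(c/\beta)I$.

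If $p$ vanishes on $\tilde S$, Wirtinger's inequality on each gap gives
$$\sum_j(j/n)^2|p_j|^2\ge\big(\tfrac14-C\beta^{-2}\big)\|p\|^2.$$
Steepness also gives $1/f(\xi)\ge c\big(\xi^2-(\frac12-\frac1\beta)^2\big)$. By (R2), $\|R_f\|\le C\beta$. Since $R_a\preceq R_{a^1}$, we get $\|(I-R_a)^{-1}\|\lesssim1$. Differentiating $(I-R_a)^{-1}$ in $\tau$ proves the first part of (14).

*Decay of the Hessian.* Let $\mathbf e_{ii}$ be a diagonal matrix unit. We have $\partial V/\partial t_i=2\pi\mathrm i\,\mathbf e_{ii}V\xi$, and the mixed second derivatives of $V$ vanish. For $i\ne l$, the mixed derivative of $\operatorname{tr}[(I-R_a)^{-1}-I]$ is therefore a linear combination of boundedly many products $X_{il}X'_{li}$. Here $X$ and $X'$ are $n\times n$ matrices, each a product of boundedly many factors from the list
$$V\xi^ka,\qquad \xi^kaV^*,\qquad V\xi^kaV^*,\qquad (VaV^*)^{-1},\qquad (I-R_a)^{-1}\qquad(k\le2).$$

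Let $X(\theta)$ be the same product with every symbol translated by $\theta$. Because $n\ge\beta^{C_0}$, the inverse bounds persist for $|\theta|\le1/n$. Thus $\|\partial_\theta^2X\|\lesssim1$ and $\|\partial_\tau\partial_\theta^2X\|\lesssim\delta$.

Translation by $\pm1/n$ conjugates $X$ by $\operatorname{diag}(e^{2\pi\mathrm it_i/n})$ or its inverse. Hence
$$\big[X(\tfrac1n)+X(-\tfrac1n)-2X(0)\big]_{il}=-4\sin^2\!\Big(\frac{\pi(t_i-t_l)}n\Big)X_{il}.$$
With $|i-l|$ denoting cyclic distance, this gives $|X_{il}|\lesssim|i-l|^{-2}$ and $|\partial_\tau X_{il}|\lesssim\delta|i-l|^{-2}$. Integrating in $\tau$, the mixed derivatives of $\Phi$ satisfy
$$|\Phi_{il}|\lesssim\delta|i-l|^{-4}.$$

Write $\tilde S=\{i+u_i\}$ with $u_{i+n}=u_i$, and follow the path $t_i=i+su_i$ for $0\le s\le1$. All gaps remain $1+O(\beta^{-2})$. By rotation invariance, the first derivatives of $\Phi$ sum to zero, as do the rows of its Hessian. At $U_n$ the first derivatives are equal by symmetry, so they vanish. Moreover,
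$$\Big|\frac{d^2\Phi}{ds^2}\Big|=\Big|\sum_{i<l}\Phi_{il}(u_i-u_l)^2\Big|\lesssim\delta\sum_{k\ge1}k^{-4}k^2\sum_i(u_{i+1}-u_i)^2 .$$
Since $u_{i+1}-u_i=h_i-1$, Taylor's formula completes (14).

**Step 7: conclusion of (a).** Suppose first that $\mathcal D\le n\beta^{-C_4}$, and take $\tilde S$ from Step 5. By (R1), the operator $R_f-R_{f^0}$ is positive semidefinite. Its values at $S$ and $\tilde S$ differ by rank at most $2|S\triangle\tilde S|$. Eigenvalue interlacing, (13) and (14) give
$$\Phi(S)\ge\Phi(\tilde S)-2|S\triangle\tilde S|\,\|R_f(\tilde S)-R_{f^0}(\tilde S)\|\ge\Phi(U_n)-\beta^C\delta\mathcal D .$$
If $\mathcal D>n\beta^{-C_4}$, the same final bound holds, because $\Phi(S)\ge0$ and (R3) gives $\Phi(U_n)\le C\delta n$. In both cases, for large $\beta$,
$$E_f(S)-E_f(U_n)=\mathcal D+\Phi(S)-\Phi(U_n)\ge\big(1-\beta^Ce^{-\beta/10}\big)\mathcal D\ge\mathcal D/2 .$$
By Step 1, this is positive unless $S$ is a rotation of $U_n$.

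**Proof of (b).** Return to the original scaling. Fix $r'>r$ and $\epsilon>0$, and put $n=\lfloor rT\rfloor$. For large $T$,
$$f^T_j\ge(1-\epsilon)T^{-1}f(r'j/n)\qquad\text{for all }j.$$
This follows from monotonicity when $|j|$ exceeds a constant, and from continuity at zero otherwise. By (3) and part (a),
$$\mathcal E_f(r)\ge(1-\epsilon)\frac r{r'}\Delta_f(r').$$
Let $\epsilon\downarrow0$ and $r'\downarrow r$. ∎

### Proof of Corollary 3

Put $\Omega=r/2$ and $\kappa=\Lambda'(\Omega)$. Since $(1/\Lambda')'\to0$, we have $\kappa\Omega\to\infty$ and
$$f(\Omega+y/\kappa)/f(\Omega)\to e^{-y}$$
locally uniformly in $y$. By convexity this ratio is always at most $e^{-y}$. Hence $\tau_f(r)\sim2f(\Omega)/\kappa$.

For large $r$, Theorem 1(b) applies with $d=3/\kappa$. The energy beyond $r-4d$ is $o(f(\Omega)/\kappa)$. Keeping the two aliases in $[-r,r]$ and using dominated convergence,
$$\mathcal E_f(r)=\int_0^r\frac{2f(\xi)f(r-\xi)}{f(\xi)+f(r-\xi)}\,d\xi+o\Big(\frac{f(\Omega)}\kappa\Big)\sim\frac{f(\Omega)}\kappa\int_{\mathbb R}\operatorname{sech}y\,dy=\frac{\pi f(\Omega)}\kappa .$$
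This proves the limit $\pi/2$. For fixed $y$ it also gives
$$\frac{\mathcal E_f\big(K+2y/\Lambda'(K/2)\big)}{\tau_f(K)}\to\frac\pi2e^{-y}.$$
Since $\mathcal E_f$ is nonincreasing, the formula for the self-rank follows. ∎
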